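\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,mathrsfs,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\p}{\bm{p}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\one}{\bm{1}}
\newcommand{\Lm}{\bm{L}}
\newcommand{\Nm}{\bm{N}}
\newcommand{\Dv}{\bm{D}_v}
\newcommand{\G}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Tight Cost of Dropping Edges in Weighted ADMM for Decentralized Optimization}
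\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized ADMM sends a vector over every link of nonzero weight in every iteration. Dropping links saves communication, but may slow convergence. This paper determines the worst-case tradeoff up to constant factors. The local costs are smooth and strongly convex with common constants of ratio $\kappa\ge2$, and speed is measured by the worst-case number of iterations that halves the primal-dual error. Given any weighted hybrid ADMM on any connected network of $n$ nodes, and any $k\ge0$, we construct weights on at most $n-1+k$ links that slow ADMM by a factor of only $O(\log(2+n/(k+1)))$. The same links and weights serve every $\kappa$. The pruned method moves a known quadratic term between nodes, which is unnecessary when $\kappa$ is large. The factor is optimal: on every bounded-degree expander, it is incurred by every choice of links, even if ADMM is replaced by an arbitrary span method. Equal weights lose a factor of order at least $\sqrt{n/(k+1)}$ on those networks, so reweighting lowers the cost of dropping edges exponentially. The construction also prunes symmetric Markov chains while nearly preserving their stationary distribution.
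\end{abstract}

\section{Introduction}

Many tasks in sensing, control and learning require $n$ networked nodes to agree on a minimizer of the sum of their private costs. When no fusion center is available, the nodes must do so by exchanging messages with their neighbors. The alternating direction method of multipliers (ADMM) is a standard tool for this purpose~\cite{boyd,schizas}.

The communication spent by ADMM is the number of iterations times the number of links in use. The first factor can be reduced by weighting the links~\cite{ling}, or by forming groups around virtual fusion centers~\cite{hybrid}. Ma, Li and Giannakis~\cite{source} combined the two devices, and observed that large weights on critical edges make the iteration count insensitive to network size. They left open the use of zero weights to reduce the second factor.

A connected network needs $n-1$ links, so the question can be posed as follows. \emph{If only $n-1+k$ links may be kept, and their weights may be redesigned, how much speed must be lost?}

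The usual spectral reasoning suggests a heavy loss. A bounded-degree graph with $n-1+k$ links has a balanced cut of at most $k+1$ links. Every gossip matrix on it has condition number $\Omega(n/(k+1))$, however well connected the original network was. The guarantees of accelerated gossip methods~\cite{scaman} deteriorate by the square root of this number.

This paper shows that the true loss for weighted ADMM is of order
\begin{equation}\label{eq:Lambda}
\Lambda:=\ln\Big(2+\frac{n}{k+1}\Big).
\end{equation}
The upper bound holds on every network, and the lower bound on every bounded-degree expander. The gain is possible because ADMM does not require the nodes to carry equal total weight. The weight of the deleted links can be concentrated on a few long routes.

\subsection{Related works}

\textbf{ADMM.}
Linear rates for decentralized ADMM appear in~\cite{shi,iutzeler,makhdoumi}, and for its hybrid form in~\cite{hybrid}. The bound in~\cite{source} builds on~\cite{giselsson} and is tight for a single group. For general graphs, its proof applies a contraction estimate to a function that is strongly convex only on a subspace. We therefore prove the rate estimates we need directly, using a cross term in the manner of hypocoercivity~\cite{villani}. Moving strong convexity between nodes is an idea from~\cite{scaman}.

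\textbf{Link selection.}
Ling et al.~\cite{ling} optimize ADMM weights numerically under a limit on the number of links. Pruning for gradient methods is studied in~\cite{shah,zhang}. Sinha and de Sturler~\cite{sinha} design trees and penalties jointly, and obtain exact optima for separable quadratics with one measuring node per coordinate. These works do not give the worst-case loss as a function of the link budget.

\textbf{Graph sparsification.}
Replacing a weighted graph by a spectral approximation of relative condition number $Q$ costs a factor $O(\sqrt Q)$ in our setting. With $n-1+k$ links and $1\le k\le n$, one can achieve $Q=O((n/k)^2)$~\cite{bss}, or $Q=O((n/k)\log n)$ up to powers of $\log\log n$~\cite{kmst}; see also~\cite{js}. The cut described above shows that this approach cannot certify a loss below order $\sqrt{n/k}$.

The closest result of a different kind is due to Olesker-Taylor and Zanetti~\cite{otz}. They weight a breadth-first tree to obtain a Markov chain with almost the prescribed stationary distribution, whose relaxation time is at most of the order of the squared diameter. Together with the diameter bound of~\cite{alon}, this gives the case $k=0$ of our Corollary~\ref{cor:markov}, corresponding to a loss of $\log n$. Our bound improves on all these estimates when $n/k\to\infty$ and $\log(n/k)=o(\log n)$. For $k=n/\log n$, it replaces $\log n$ by $\log\log n$.

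The construction borrows region growing~\cite{leighton}, density nets~\cite{chan}, Lipschitz extension by partitions of unity~\cite{leenaor}, the counting of intersections of shortest paths~\cite{coppersmith}, and sparse sums of matrices~\cite{bss,silva}.

\subsection{Contributions}

The results on optimization assume that every local cost is $\alpha$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\alpha\ge2$.
\begin{enumerate}
\item Every weighted hybrid communication graph can be replaced by edge weights on at most $n-1+k$ links, so that the halving time of ADMM grows by a factor $O(\Lambda)$ (Theorem~\ref{th:main}). This holds for all $\kappa\ge2$ with a quadratic shift of the local costs, and for large $\kappa$ without it.
\item On bounded-degree expanders, the factor $\Lambda$ is necessary for every $k$ and $\kappa$, and for every span method (Theorem~\ref{th:tight}).
\item The underlying tool is a new sparsification theorem for Poincar\'e inequalities (Theorem~\ref{th:prune}). It applies to ADMM through a two-sided estimate of the halving time (Theorem~\ref{th:rate}), and it also applies to symmetric Markov chains (Corollary~\ref{cor:markov}).
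\end{enumerate}

\subsection{Notation}

Vectors and matrices are in bold face. For $\vv\in\mathbb R^n$, let $\bar v=\frac1n\sum_iv_i$; subtracting a scalar from $\vv$ subtracts it from each entry. We write $\|\vv\|_{\bm A}^2=\vv^\tp\bm A\vv$ for $\bm A\succeq0$, and $\|\vv\|_\pi^2=\sum_i\pi_iv_i^2$ for node weights $\pi$. The uniform weights are $\mu_i=1/n$. These conventions apply blockwise when the entries are vectors. The notation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$.

\section{Problem formulation}

This section defines the costs, the communication graphs, and the two graph quantities that govern convergence.

\subsection{Problem statement}

The network is a connected undirected graph $\G$ with node set $\V=\{1,\dots,n\}$, $n\ge2$. Its hop distance is $\dist$, and $B(i,r)=\{j:\dist(i,j)\le r\}$. The nodes seek
\begin{equation*}
\x^\star=\argmin_{\x}\ \sum_{i=1}^nf_i(\x),\tag{P1}
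\end{equation*}
where $\x$ lies in a real Hilbert space and only node $i$ knows $f_i$.

\begin{assumption}\label{as:cost}
Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, and $\kappa:=\beta/\alpha\ge2$.
\end{assumption}

\subsection{Hybrid communication graph}

We use the weighted groups of~\cite{source}.

\begin{definition}
A \emph{design} $\HH$ on $\G$ is a family of groups $\mathcal E_g\subseteq\V$ with weights $C_{ig}$, positive if $i\in\mathcal E_g$ and zero otherwise. Each group has a member, its center, that is adjacent to all other members. The groups form a connected hypergraph on $\V$, and $\sum_{i,g}C_{ig}=1$.
\end{definition}

The normalization loses nothing, since the ADMM penalty will be free. Let $d_i=\sum_gC_{ig}$ and $\Dv=\diag(d_i)$, and let $\bm D_e$ be the diagonal matrix of the group weights $\sum_iC_{ig}$. Define
\[
\Nm=\bm C\bm D_e^{-1}\bm C^\tp,\qquad \Lm=\Dv-\Nm .
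\]
Both matrices are positive semidefinite. Row $i$ of $\Nm$ sums to $d_i$, and $N_{ii'}=0$ if $\dist(i,i')>2$. The Laplacian $\Lm$ has kernel $\mathrm{span}\{\one\}$, and
\begin{equation}\label{eq:L}
\begin{aligned}
\|\vv\|_{\Lm}^2&=\sum_g\min_{c}\sum_iC_{ig}(v_i-c)^2\\
&=\frac12\sum_{i,i'}N_{ii'}(v_i-v_{i'})^2 .
\end{aligned}
\end{equation}

\begin{definition}
The \emph{Poincar\'e constants} $\sigma$ and $\eta$ of a design are the smallest numbers such that, for all $\vv\in\mathbb R^n$,
\begin{equation}\label{eq:poincare}
\|\vv-\bar v\|_\mu\le\sigma\|\vv\|_{\Lm},\qquad
\|\vv-\bar v\|_d\le\eta\|\vv\|_{\Lm}.
\end{equation}
\end{definition}

\subsection{Distributed optimization under a link budget}

In an \emph{edge design}, every group is a link $\{i,j\}$ of $\G$. It has a weight $w_{ij}>0$, shared equally by its ends, and these weights sum to one. Then
\begin{equation}\label{eq:edge}
\|\vv\|_{\Lm}^2=\frac14\sum_{\{i,j\}}w_{ij}(v_i-v_j)^2,\quad d_i=\frac12\sum_jw_{ij}.
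\end{equation}
Links outside the design are dropped and carry no messages. Minimizing $\sigma$ over all edge designs is the fastest mixing Markov process problem~\cite{sun}. Our task is to replace a given design by an edge design with at most $n-1+k$ links.

\section{Hybrid ADMM over pruned graphs}

We recall the iteration, and then describe how the links and weights are chosen.

\subsection{Weighted hybrid ADMM}

A \emph{shift} is a vector $\bm s\in\mathbb R^n$ with $\sum_is_i=0$ and $s_i\ge-\alpha$. The shifted costs $\tilde f_i=f_i+\frac{s_i}2\|\cdot\|^2$ are convex and have the same sum as the $f_i$. With penalty $\gamma>0$, the iteration of~\cite{source} applied to them is
\begin{equation}\label{eq:admm}
\begin{aligned}
\x^{t}&=\argmin_{\x}\ \sum_i\tilde f_i(\x_i)+\frac\gamma2\|\x\|_d^2\\
&\hspace{22mm}+\langle\x,\y^{t-1}-\gamma\Nm\x^{t-1}\rangle,\\
\y^{t}&=\y^{t-1}+\gamma\Lm\x^{t},
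\end{aligned}
\end{equation}
where $\x$ now stacks the local copies and $\sum_i\y_i^0=\bm0$. The original method has $\bm s=\bm0$. The \emph{balanced shift} is
\begin{equation}\label{eq:shift}
s_i=\tfrac\alpha2(nd_i-1).
\end{equation}
It changes one coefficient of each local subproblem and adds no communication.

Let $\e^t_i=\x_i^t-\x^\star$ and $\y_i^\star=-\nabla\tilde f_i(\x^\star)$. We measure the error by the standard ADMM energy
\[
E^t=\|\e^t\|_{\Nm}^2+\gamma^{-2}\|\y^t-\y^\star\|_{\Lm^\dagger}^2 .
\]
Up to scaling, this is the squared distance of the Douglas-Rachford variable from its fixed points.

\begin{definition}
The \emph{halving time} $\tau$ of a design, penalty and shift is the least integer $t\ge1$ such that $\sqrt{E^t}\le\frac12\sqrt{E^0}$ for all costs satisfying Assumption~\ref{as:cost} and all initial points.
\end{definition}

The energy is nonincreasing, by~\eqref{eq:energy} below. Hence $E^t\le4^{-\lfloor t/\tau\rfloor}E^0$.

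\subsection{Implementation}\label{sec:construction}

The input is a design $\HH$ and an integer $k\ge0$. For $k\ge1$, set
\[
K=\max\{2,\lceil C_0n/k\rceil\},\qquad \rho=K^4,\qquad M=K^5,
\]
where $C_0$ is an absolute constant fixed in Appendix~\ref{app:prune}. The \emph{tree regime} is the case where $k=0$ or $M>n/8$. It is described last. Outside this regime, $\ln M\lesssim\Lambda$.

The plan is to represent the network by about $n/M$ hubs, and to join only $O(n/M)$ pairs of them by routes. A route may have about $M$ links, so the routes could together exceed the budget. We prevent this by first building a backbone on which they can mostly run.

\textbf{Step 1: Scales and hubs.}
Let $m=(\mu+d)/2$. Let $r_i$ be the least integer $r\ge0$ with $m(B(i,r))>M/(2n)$, and put $R_i=r_i+1$. Scan the nodes by increasing $r_i$, and declare $i$ a \emph{hub} if $B(i,r_i)$ is disjoint from the balls of all earlier hubs. The hub set $Z$ satisfies
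\begin{equation}\label{eq:hubs}
|Z|\le 2n/M,\qquad \dist(i,Z)\le2r_i .
\end{equation}
Moreover,
\begin{equation}\label{eq:r}
|r_i-r_j|\le\dist(i,j),\quad r_i\le|B(i,r_i-1)|\le M .
\end{equation}
Indeed, $B(i,r_i-1)$ has a node at each distance $0,\dots,r_i-1$ from $i$, and every node has $m$-mass at least $1/(2n)$.

\textbf{Step 2: Backbone.}
Break ties between shortest paths by giving the $l$th link length $1+2^{-l}$. The resulting unique shortest paths are called \emph{canonical}. They are also shortest in hops, and distances below are still counted in hops.

Let $Y$ be a maximal subset of $\{i:r_i\ge20\rho\}$ whose pairwise distances exceed $2\rho$. A \emph{trunk} is the canonical path between two nodes of $Y$ at distance at most $5\rho$. A \emph{feeder} is the canonical path from a node of $Y$ to the set $Z$. Let $J$ be the union of the hubs, trunks and feeders. Attach each node outside $J$ to one neighbor that is closer to $J$. The result is the \emph{backbone}. The \emph{home path} of $i$ is a shortest backbone path from $i$ to $Z$, and $h(i)$ is the hub at its end.

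\textbf{Step 3: Demands.}
Give node $i$ the budget
\begin{equation}\label{eq:budget}
b_i=d_i+\frac{\mu_iR_i^2}{\Lambda^2\sigma^2}.
\end{equation}
If $r_i=0$, let $q_i$ be the unit mass at $i$. Otherwise let $q_i$ be the probability vector proportional to
\begin{equation}\label{eq:kernel}
\psi_i(j)=\max\big\{M^{1-\dist(i,j)/r_i}-1,\,0\big\}.
\end{equation}
With $\epsilon_i=320\ln M/R_i$, define
\begin{equation}\label{eq:P}
P_{ij}=\frac{q_i(j)}2+\frac1{2d_i\epsilon_i}\sum_{i'}N_{ii'}|q_i(j)-q_{i'}(j)| .
\end{equation}
A \emph{demand} is a pair $(i,j)$ with $P_{ij}>0$. By~\eqref{eq:r}, it satisfies $\dist(i,j)\le r_i+3$.

\textbf{Step 4: Selection.}
Let $\bm\delta_a$ be the coordinate vectors of $\mathbb R^Z$. To each demand associate the block diagonal matrix
\[
\bm B_{ij}=\frac{(\bm\delta_{h(i)}-\bm\delta_{h(j)})(\bm\delta_{h(i)}-\bm\delta_{h(j)})^\tp}{R_i^2}\oplus\bm\delta_{h(i)}\bm\delta_{h(i)}^\tp .
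\]
Lemma~\ref{le:sparse} below gives masses $b_{ij}\ge0$, only $O(|Z|)$ of them nonzero, such that
\begin{equation}\label{eq:select}
\sum b_iP_{ij}\bm B_{ij}\preceq\sum b_{ij}\bm B_{ij}\preceq2\sum b_iP_{ij}\bm B_{ij}.
\end{equation}

\textbf{Step 5: Routes and weights.}
Each node $i$ owns two kinds of \emph{routes}, all starting at $h(i)$. The first is its home path, with mass $b_i$. The second is a route to $h(j)$, with mass $b_{ij}$, for each $j$ with $b_{ij}>0$. To obtain it, join the home paths of $i$ and $j$ by the walk in Lemma~\ref{le:backbone}(c), and erase loops.

A route of mass $\lambda$ owned by $i$ adds weight $\lambda/R_i$ to each of its links. Let $\omega_{uu'}$ be the total weight received by link $\{u,u'\}$, and let $\Omega$ be the sum over all links. The output $\HH'$ is the edge design with weights $\omega_{uu'}/\Omega$.

\textbf{Tree regime.}
Here $\ln(2n)\lesssim\Lambda$. Take as the only hub a node $o$ that minimizes $\sum_i\dist(i,o)^2$, and put $R_i=1+\dist(i,o)$. The home paths are those of a breadth-first tree rooted at $o$. Apply~\eqref{eq:budget} and Step~5, with no demands.

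\subsection{Connections and extensions}

The construction does not use the costs or $\kappa$. It consists of shortest-path computations, one eigenvalue computation for $\sigma$, and one call to Lemma~\ref{le:sparse}, so it takes polynomial time in real arithmetic. To keep only links that $\HH$ already uses, take $\G$ to be the graph of those links.

The weight of a link is a weighted count of the routes through it. In this respect it resembles the edge betweenness heuristic of~\cite{source}. The difference is that the routes are chosen to create few cycles.

\section{Convergence analysis}

We first show that $\sigma$ and $\eta$ determine the best halving time of a design. We then show that pruning nearly preserves them, and that the resulting bound is tight.

\subsection{Preliminaries}

Call $\vv$ \emph{1-Lipschitz} if $|v_i-v_j|\le\dist(i,j)$ for all $i,j$. Taking $c$ in~\eqref{eq:L} to be the value at the group center gives $\|\vv\|_{\Lm}\le1$. Therefore
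\begin{equation}\label{eq:lip}
\|\vv-\bar v\|_\mu\le\sigma\quad\text{for every 1-Lipschitz }\vv .
\end{equation}
For disjoint nonempty $A,A'\subset\V$, the choice $v_i=\dist(i,A)$ yields
\begin{equation}\label{eq:sets}
\sigma\ge\frac{\sqrt{|A||A'|}}{n}\,\dist(A,A').
\end{equation}
In particular $\sigma\ge1/3$. Also $\eta\ge1$, because $\Lm\preceq\Dv$.

The upper bounds use one published theorem, which extends~\cite{bss} to matrices of arbitrary rank.

\begin{lemma}[\cite{silva}]\label{le:sparse}
Let $\bm B_1,\dots,\bm B_l$ be positive semidefinite matrices of order $z$ with sum $\bm B$. One can compute in polynomial time coefficients $a_j\ge0$, at most $C_1z$ of them nonzero, such that $\bm B\preceq\sum_ja_j\bm B_j\preceq2\bm B$. Here $C_1$ is an absolute constant.
\end{lemma}

\subsection{Linear convergence rate of ADMM}

\begin{theorem}\label{th:rate}
Let Assumption~\ref{as:cost} hold. For any design, put $\theta=\sigma\sqrt\kappa+\eta$.
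\begin{enumerate}
\item[(a)] Every penalty and every shift give $\tau\ge\theta/8$.
\item[(b)] The penalty $\gamma=n\alpha\theta$ and the balanced shift give $\tau\le31\theta$.
\item[(c)] The same penalty and $\bm s=\bm0$ give $\tau\le39\theta+32\eta^2$.
\end{enumerate}
In cases (b) and (c), $\|\e^t\|_\mu^2\le\theta E^{t-1}$ for all $t\ge1$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

The largest node weight does not appear in $\theta$. Weight may be concentrated on a few nodes, as long as the two inequalities~\eqref{eq:poincare} survive.

\subsection{Convergence rate after dropping edges}

Two lemmas control the construction. The first bounds the scales.

\begin{lemma}\label{le:scales}
In both regimes,
\[
\|\bm R\|_\mu\lesssim\Lambda\sigma,\qquad \max_iR_i\lesssim\Lambda(\sigma+\eta).
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:scales}.
\end{IEEEproof}

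The second shows that the routes need few new links. The \emph{cycle rank} of a graph is the number of its links, minus the number of its nodes, plus the number of its components.

\begin{lemma}\label{le:backbone}
Outside the tree regime, the following hold.
\begin{enumerate}
\item[(a)] The backbone has cycle rank at most $2n/K$.
\item[(b)] The home path of $i$ has at most $8r_i$ links.
\item[(c)] If $\dist(i,j)\le r_i+3$, there is a walk from $i$ to $j$ of length at most $5\dist(i,j)$, with at most $28\rho$ links outside the backbone.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:backbone}.
\end{IEEEproof}

\begin{theorem}\label{th:prune}
For every design $\HH$ and every integer $k\ge0$, the output $\HH'$ is an edge design with at most $n-1+k$ links. Its Poincar\'e constants satisfy
\begin{equation}\label{eq:prune}
\sigma'\lesssim\Lambda\sigma,\qquad \eta'\lesssim\Lambda(\sigma+\eta).
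\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:prune}.
\end{IEEEproof}

The main result follows.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:cost} hold, and let $\tau$ be the halving time of a design $\HH$ with any penalty and any shift. On the design $\HH'$, which has at most $n-1+k$ links, ADMM with $\gamma=n\alpha(\sigma'\sqrt\kappa+\eta')$ and the balanced shift has halving time
\begin{equation}\label{eq:main}
\tau'\lesssim\ln\Big(2+\frac n{k+1}\Big)\,\tau .
\end{equation}
The same bound holds with no shift if $\sigma\sqrt\kappa\ge\Lambda(\sigma+\eta)^2$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{th:prune} and Theorem~\ref{th:rate}(a) give $\sigma'\sqrt\kappa+\eta'\lesssim\Lambda\theta\le8\Lambda\tau$. Now apply Theorem~\ref{th:rate}(b) to $\HH'$. Under the extra condition, $\eta'^2\lesssim\Lambda^2(\sigma+\eta)^2\le\Lambda\theta$, so Theorem~\ref{th:rate}(c) gives the last claim.
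\end{IEEEproof}

\begin{remark}
With $k=n$, every hybrid design is matched within a constant factor by edge weights on fewer than $2n$ links. The experiments in~\cite{source} did not decide between grouping and weighting. With optimized weights and the balanced shift, groups around virtual fusion centers improve the halving time by at most a constant factor.
\end{remark}

Theorem~\ref{th:prune} is a statement about graphs, so it applies beyond ADMM.

\begin{corollary}\label{cor:markov}
Let $\bm T$ be a symmetric stochastic matrix of order $n\ge2$ with spectral gap $\lambda>0$. For every $k\ge0$ and $\varepsilon\in(0,1)$, there is a reversible Markov chain that uses at most $n-1+k$ of the edges of $\bm T$, apart from loops, has all stationary probabilities at least $(1-\varepsilon)/n$, and has spectral gap $\gtrsim\varepsilon\lambda/\Lambda^2$.
\end{corollary}

\begin{IEEEproof}
Let $\G$ be the graph of $\bm T$, and let $W=\sum_{i<j}T_{ij}\le n/2$. The edge design $w_{ij}=T_{ij}/W$ has $d_i\le1/(2W)$ and $\|\vv\|_{\Lm}^2\ge\frac{\lambda n}{4W}\|\vv-\bar v\|_\mu^2$. Thus $\sigma^2,\eta^2\le2/\lambda$.

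Prune it, and put $\pi=(1-\varepsilon)\mu+\varepsilon d'$. Define $T'_{ij}=\varepsilon w'_{ij}/(2\pi_i)$ for $i\ne j$, and place the remaining probability on loops. This chain is reversible with respect to $\pi$, and its Dirichlet form is $2\varepsilon\|\vv\|_{\Lm'}^2$. The variance of $\vv$ under $\pi$ is at most $(\sigma'^2+\eta'^2)\|\vv\|_{\Lm'}^2$. The claim follows from~\eqref{eq:prune}.
\end{IEEEproof}

\subsection{Tightness of the bound}

The lower bound covers \emph{span methods}, as in~\cite{arjevani,scaman}. Each node starts with the zero vector. Between rounds, it may form any number of linear combinations of its vectors, and apply $\nabla f_i$, $\nabla f_i^*$ and proximal maps of $f_i$ to them. In each round, it may send all its vectors to all its neighbors.

\begin{theorem}\label{th:tight}
Let $\G$ have maximum degree at most $\Delta$, where $\Delta\ge2$, and let $\kappa\ge2$. Let $\G'$ be any connected spanning subgraph with at most $n-1+k$ links. There are constants $c,C>0$, depending only on $\Delta$, such that the following hold.
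\begin{enumerate}
\item[(a)] Every design on $\G'$ has $\tau\ge c\Lambda\sqrt\kappa$, for every penalty and shift.
\item[(b)] There are quadratic costs on $\ell_2$ satisfying Assumption~\ref{as:cost}, with $\x^\star\neq\bm0$, such that every vector $\x$ held by a span method on $\G'$ after $t$ rounds obeys
\[
\|\x-\x^\star\|\ge c\exp\Big(-\frac{Ct}{\Lambda\sqrt\kappa}\Big)\|\x^\star\| .
\]
\item[(c)] Equal weights on the links of $\G'$ give $\tau\ge c\sqrt{\kappa n/(k+1)}$. Every matrix $\bm W\succeq0$ with $\bm W\one=\bm0$ and off-diagonal support in $\G'$ has $\lambda_2(\bm W)\le C\frac{k+1}n\lambda_{\max}(\bm W)$.
\end{enumerate}
If $\G$ has algebraic connectivity at least $\lambda>0$, then equal weights on all of $\G$, with a suitable penalty and no shift, give $\tau\le C'\sqrt\kappa$, where $C'$ depends only on $\Delta$ and $\lambda$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:tight}.
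\end{IEEEproof}

Arbitrarily large graphs with fixed $\Delta$ and $\lambda$ exist~\cite{hoory}. On them, parts (a) and (b) show that the factor in~\eqref{eq:main} is optimal for every $k$ and $\kappa$. Part (c) shows that the slack $\varepsilon$ in Corollary~\ref{cor:markov} is essential: with an exactly uniform stationary distribution, the gap is $O((k+1)/n)$.

\section{Examples}

Two families illustrate the range of behavior. The statements below follow from the theorems; no simulations are used.

\textbf{Expanders.}
Table~\ref{tab} lists the slowdown relative to ADMM on the whole network. The first column of results holds for every choice of links. The second is attained by the construction of Section~\ref{sec:construction}.

\begin{table}[h]
\centering
\caption{Slowdown on a bounded-degree expander}\label{tab}
\begin{tabular}{lll}
\toprule
Extra links $k$ & Equal weights & Best design\\
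\midrule
$0$ & $\Omega(\sqrt n)$ & $\Theta(\log n)$\\
$n/\log n$ & $\Omega(\sqrt{\log n})$ & $\Theta(\log\log n)$\\
$\varepsilon n$, \ $1/n\le\varepsilon\le1/2$ & $\Omega(1/\sqrt\varepsilon)$ & $\Theta(\log(1/\varepsilon))$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Grids and two-cluster graphs.}
Suppose that $\G$ has diameter $D$ and contains two sets of $\Omega(n)$ nodes at distance $\Omega(D)$. Square grids have this property, as do two equal stars joined by a short path. By~\eqref{eq:sets}, every design has $\sigma=\Omega(D)$. The tree construction then satisfies Lemma~\ref{le:scales} with $\Lambda$ replaced by $1$. Making the same replacement in~\eqref{eq:budget} and Appendix~\ref{app:prune} shows that a spanning tree loses only a constant factor.

\section{Conclusions and discussion}

For smooth and strongly convex costs, keeping $n-1+k$ links costs weighted ADMM, with the balanced shift, a factor $\Theta(\log(2+n/(k+1)))$ in halving time on the worst network. The upper bound compares with every weighted hybrid design on the full network. The lower bound allows any span method on the retained links.

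The constants have not been optimized, and the construction uses global knowledge of the graph. A distributed construction would be useful. We also do not know whether the shift can be omitted for small $\kappa$, where Theorem~\ref{th:rate}(c) leaves an additive term of order $\Lambda^2(\sigma+\eta)^2$.

\appendices

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Put $\vartheta=\gamma/(n\alpha)$. Since $\sum_i(\y_i^t-\y_i^\star)=\bm0$, there is a unique $\ph^t$ of mean zero with $\y^t-\y^\star=\gamma\Lm\ph^t$. Then $E^t=\|\e^t\|_{\Nm}^2+\|\ph^t\|_{\Lm}^2$. Define
\[
\p_i^t=\frac{\nabla\tilde f_i(\x_i^t)-\nabla\tilde f_i(\x^\star)}{n\alpha},\qquad S^t=\langle\p^t,\e^t\rangle\ge0 .
\]
Iteration~\eqref{eq:admm} is equivalent to
\begin{equation}\label{eq:error}
\begin{gathered}
\p^t/\vartheta+\Lm\ph^t+\Nm(\e^t-\e^{t-1})=\bm0,\\
\ph^t=\ph^{t-1}+\e^t-\bar\e^t .
\end{gathered}
\end{equation}
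The inner product of the first equation with $2\e^t$ gives
\begin{equation}\label{eq:energy}
E^{t-1}-E^t=\frac{2S^t}\vartheta+\|\e^t\|_{\Lm}^2+\|\e^t-\e^{t-1}\|_{\Nm}^2 .
\end{equation}

\textbf{Lower bound.}
Take scalar costs $f_i(x)=ax^2/2$ with $a\in\{\alpha,\beta\}$. Then $\p^t/\vartheta=\bm H\e^t$, where $\bm H=\diag(a+s_i)/\gamma$. The state $\uu^t=(\e^t,\ph^t)$ evolves linearly. By~\eqref{eq:energy}, the evolution is nonexpansive in the seminorm $\|\uu^t\|=\sqrt{E^t}$. We may assume that $\tau$ is finite. Since $\frac12\|\uu^0\|\le\|\uu^\tau-\uu^0\|\le\tau\|\uu^1-\uu^0\|$, we have
\begin{equation}\label{eq:test}
\|\uu^1\|\le\|\uu^0\|\le2\tau\|\uu^1-\uu^0\| .
\end{equation}
Any $\e^0,\e^1,\ph^1$ that satisfy the first equation of~\eqref{eq:error} define a valid step, with $\ph^0$ given by the second.

First let $a=\alpha$, $\e^1=\one$ and $\e^0=(1+1/\vartheta)\one$. The equation $\Lm\ph^1=\Nm\one/\vartheta-\bm H\one$ is solvable, because its right side sums to zero. Here $\|\uu^1\|\ge1$ and $\|\uu^1-\uu^0\|=1/\vartheta$. Thus $\vartheta\le2\tau$.

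Next let $a=\beta$, so that $H_{ii}\ge(\kappa-1)/(n\vartheta)$. Given $\vv$, subtract a constant so that $\one^\tp\bm H\vv=0$. Take $\e^0=\e^1=\vv$ and $\Lm\ph^1=-\bm H\vv$. Then $\|\uu^1-\uu^0\|=\|\vv\|_{\Lm}$, and~\eqref{eq:test} bounds both $\|\vv\|_{\Nm}$ and $\|\ph^1\|_{\Lm}$ by $2\tau\|\vv\|_{\Lm}$. Consequently,
\begin{align*}
(\kappa-1)\|\vv\|_\mu^2&\le\vartheta\|\vv\|_{\bm H}^2=-\vartheta\langle\vv,\Lm\ph^1\rangle\le4\tau^2\|\vv\|_{\Lm}^2,\\
\|\vv\|_d^2&=\|\vv\|_{\Nm}^2+\|\vv\|_{\Lm}^2\le5\tau^2\|\vv\|_{\Lm}^2 .
\end{align*}
Now $\|\vv-\bar v\|_\mu\le\|\vv\|_\mu$ and $\|\vv-\bar v\|_d\le\|\vv\|_d+\|\vv\|_\mu$. As $\kappa\ge2$, we obtain $\sigma\sqrt\kappa\le2\sqrt2\,\tau$ and $\eta\le(\sqrt5+2)\tau$. This proves (a).

\textbf{Upper bounds.}
Now $\vartheta=\theta$. Summing~\eqref{eq:energy} gives
\begin{equation}\label{eq:sums}
\sum_{t\ge1}S^t\le\frac\theta2E^0,\qquad\sum_{t\ge1}\|\e^t\|_{\Lm}^2\le E^0 .
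\end{equation}
For either shift, $\tilde f_i/(n\alpha)$ is convex and $\pi_i$-smooth, where $\pi_i=\kappa\mu_i+d_i$. Cocoercivity gives $\sum_i\|\p_i^t\|^2/\pi_i\le S^t$, and~\eqref{eq:poincare} gives $\|\ph^t\|_\pi\le\theta\|\ph^t\|_{\Lm}$. Hence
\[
|\langle\ph^t,\p^t\rangle|/\theta\le\tfrac12\|\ph^t\|_{\Lm}^2+\tfrac12S^t .
\]
Let $\Psi^t=\langle\ph^t,\Nm\e^t\rangle$. Since $\Nm\preceq\Dv$, we have $|\Psi^t|\le\eta\|\ph^t\|_{\Lm}\|\e^t\|_{\Nm}\le\eta E^0/2$. The inner product of the first equation of~\eqref{eq:error} with $\ph^t$ is
\[
\|\ph^t\|_{\Lm}^2=-\frac{\langle\ph^t,\p^t\rangle}\theta+\Psi^{t-1}-\Psi^t+\langle\e^t-\bar\e^t,\Nm\e^{t-1}\rangle .
\]
Put $X^t=\|\e^t\|_\mu^2+\|\e^t\|_d^2$. Then $\|\e^t\|_{\Nm}^2\le X^t$ and $\|\e^t-\bar\e^t\|_{\Nm}^2\le2X^t$, so
\[
\|\ph^t\|_{\Lm}^2\le S^t+2(\Psi^{t-1}-\Psi^t)+2X^t+\|\e^{t-1}\|_{\Nm}^2 .
\]
Add $\|\e^t\|_{\Nm}^2$ and sum over $t=1,\dots,T$. Since $E^t$ is nonincreasing and $2\eta+1\le3\theta$,
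\begin{equation}\label{eq:window}
TE^T\le\sum_{t=1}^T(S^t+4X^t)+3\theta E^0 .
\end{equation}

With the balanced shift, $\tilde f_i/(n\alpha)$ is $\frac12(\mu_i+d_i)$-strongly convex, so $X^t\le2S^t$. Equations~\eqref{eq:sums} and~\eqref{eq:window} give $TE^T\le7.5\,\theta E^0$. Taking $T=\lceil30\theta\rceil$ proves (b).

With no shift, $\|\e^t\|_\mu^2\le S^t$ and $\|\e^t\|_d\le\|\e^t\|_\mu+\eta\|\e^t\|_{\Lm}$. Thus $X^t\le3S^t+2\eta^2\|\e^t\|_{\Lm}^2$, and $TE^T\le(9.5\,\theta+8\eta^2)E^0$. This proves (c).

In both cases, $\|\e^t\|_\mu^2\le2S^t\le\theta E^{t-1}$ by~\eqref{eq:energy}.

\section{Proof of Lemma~\ref{le:scales}}\label{app:scales}

We prove two facts about the growth of balls. In both, $r\ge0$ is an integer.

\textbf{Claim 1.} \emph{Let $1\le F\le n/8$. If at least $n/2$ nodes satisfy $|B(i,r)|\le F$, then $r\lesssim\sigma\ln(2F)$.}

Let $U$ be the set of these nodes. Put $l=\lfloor\log_2F\rfloor+1$ and $\delta=\lfloor r/l\rfloor$. Pick $i\in U$. The numbers $|U\cap B(i,j\delta)|$, $j=0,\dots,l$, lie in $[1,F]$, and $2^l>F$. So for some $j<l$,
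\[
|U\cap B(i,(j+1)\delta)|\le2|U\cap B(i,j\delta)| .
\]
Record $U\cap B(i,j\delta)$ as a cluster, delete $B(i,(j+1)\delta)$ from $U$, and repeat until $U$ is empty.

The clusters are more than $\delta$ apart. They contain at least $n/4$ nodes in total, and at most $n/8$ each. Collect clusters until their union first has at least $n/16$ nodes. The other clusters then also contain at least $n/16$ nodes. By~\eqref{eq:sets}, $\delta\le16\sigma$. Hence $r<l(16\sigma+1)$, and the claim follows because $\sigma\ge1/3$.

\textbf{Claim 2.} \emph{Let $1\le F\le n$. If $m(B(i,r))\le F/(2n)$, then $r\lesssim(\sigma+\eta)\ln(2F)$.}

Put $\delta=\lceil2(\sigma+\eta)\rceil$. For an integer $z\ge0$ with $z+\delta+1\le r$, let $a=m(B(i,z))$ and $a'=m(B(i,z+\delta+1))\le1/2$. Consider the 1-Lipschitz vector $v_j=\max\{z+\delta-\dist(i,j),0\}$. It is at least $\delta$ on the smaller ball and vanishes outside the larger one. Its variance under $m$ is therefore at least $a\delta^2/2$.

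Every group on which $\vv$ is not identically zero lies in the larger ball. By~\eqref{eq:L}, $\|\vv\|_{\Lm}^2$ is at most the $d$-mass of that ball, which is at most $2a'$. Thus
\[
a\delta^2/2\le\|\vv-\bar v\|_m^2\le(\sigma^2+\eta^2)a',
\]
so $a'\ge2a$. The mass starts from $m_i\ge1/(2n)$, and can double at most $\log_2F$ times. This gives $\lfloor r/(\delta+1)\rfloor\le\log_2F$, as required.

\textbf{Conclusion.}
In both regimes, $\bm R$ is nonnegative and 1-Lipschitz. By~\eqref{eq:lip}, any such vector that is at most $z$ on $n/8$ or more nodes has mean at most $z+\sqrt8\,\sigma$, and hence $\mu$-norm at most $z+4\sigma$.

Outside the tree regime, take $F=M$. Claim~1 provides $r\lesssim\Lambda\sigma$ such that more than half of the nodes have $|B(i,r)|>M$. These nodes have $r_i\le r$, which proves the first bound. Claim~2, applied to $B(i,r_i-1)$ when $r_i\ge1$, proves the second.

In the tree regime, the lemma is trivial for $n<8$. Otherwise, Claim~1 with $F=n/8$ gives a ball of radius $\lesssim\Lambda\sigma$ with more than $n/8$ nodes. The distances from its center have $\mu$-norm $\lesssim\Lambda\sigma$, and the node $o$ does at least as well. By Claim~2 with $F=n$, all balls of some radius $\lesssim\Lambda(\sigma+\eta)$ have $m$-mass above $1/2$. Any two of them intersect, which bounds the diameter and hence $\max_iR_i$.

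\section{Proof of Lemma~\ref{le:backbone}}\label{app:backbone}

\textbf{Part (a).}
The balls $B(a,\rho)$, $a\in Y$, are disjoint. Each has more than $\rho$ nodes, since $r_a>\rho$. Hence $|Y|\le n/\rho$. For $a\in Y$, the ball $B(a,16\rho)$ has at most $M=K\rho$ nodes by~\eqref{eq:r}. So at most $K$ nodes of $Y$ lie within distance $15\rho$ of $a$. In particular, there are at most $Kn/\rho$ trunks.

A node set of diameter at most $5\rho$ meets at most $K^2$ trunks. Indeed, if it meets a trunk with end $a$, then every trunk that it meets has both ends within $15\rho$ of $a$. Thus each trunk meets at most $K^2$ trunks. By~\eqref{eq:hubs} and~\eqref{eq:r}, a feeder has at most $2K\rho$ links. It can be cut into at most $K$ pieces of length at most $2\rho$, so it meets at most $K^3$ trunks. The number of intersecting trunk-trunk and feeder-trunk pairs is therefore at most
\[
2K^3n/\rho=2n/K .
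\]

Canonical paths to $Z$ are unique, so the hubs and feeders form a forest. Add the trunks one at a time. Adding a path raises the cycle rank by at most the number of components of its intersection with the current graph. Two canonical paths that meet intersect in a single subpath, again by uniqueness. A hub on no earlier path is isolated and creates no cycle. So a trunk raises the cycle rank by at most the number of earlier paths that it meets, and $J$ has cycle rank at most $2n/K$. Attaching the remaining nodes creates no cycles.

\textbf{Part (b).}
From $i$, the attaching links reach a node $u\in J$ in $\dist(i,J)\le2r_i$ steps. If $u$ is a hub or lies on a feeder, a hub is reached in $\dist(u,Z)\le4r_i$ further steps.

Otherwise $u$ lies on a trunk, and reaches an end $a\in Y$ in at most $5\rho$ steps. By~\eqref{eq:r}, $20\rho\le r_a\le3r_i+5\rho$, so $5\rho\le r_i$. The feeder of $a$ has length $\dist(a,Z)\le3r_i+2r_i$. The total is at most $8r_i$.

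\textbf{Part (c).}
Let $z=\dist(i,j)$. If $z<20\rho+3$, use a shortest path. Otherwise let $l$ be the largest integer with $l\rho\le z-20\rho-3$. On a shortest path from $i$ to $j$, let $i_0,\dots,i_l$ be the nodes at distances $0,\rho,\dots,l\rho$ from $i$. Each satisfies
\[
r_{i_t}\ge r_i-l\rho\ge z-3-l\rho\ge20\rho .
\]
By maximality of $Y$, each $i_t$ is within $2\rho$ of some $a_t\in Y$. Consecutive nodes $a_t$ are equal or joined by a trunk.

Walk from $i$ to $a_0$, along these trunks to $a_l$, and then through $i_l$ to $j$. The length is at most $4\rho+5l\rho+(z-l\rho)\le5z$. The number of links outside the trunks is at most $4\rho+z-l\rho\le25\rho+3\le28\rho$.

\section{Proof of Theorem~\ref{th:prune}}\label{app:prune}

Put $A=\Lambda\sigma$ and $\Gamma=\Lambda(\sigma+\eta)$. Lemma~\ref{le:scales} and~\eqref{eq:budget} give
\begin{equation}\label{eq:b}
\begin{gathered}
\sum_ib_i\lesssim1,\qquad b_i\lesssim d_i+\frac{\Gamma^2}{A^2}\mu_i,\\
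\mu_i\le A^2\frac{b_i}{R_i^2},\qquad d_i\lesssim\Gamma^2\frac{b_i}{R_i^2}.
\end{gathered}
\end{equation}
We treat the tree regime at the end.

\textbf{Number of links.}
By Lemma~\ref{le:sparse} and~\eqref{eq:hubs}, at most $4C_1n/M$ demands are selected. Each adds at most $28\rho$ links to the backbone. The union has cycle rank at most $(2+112C_1)n/K$. With $C_0=2+112C_1$, this is at most $k$. Hence at most $n-1+k$ links have positive weight.

\textbf{The kernels vary slowly.}
We claim that
\begin{equation}\label{eq:slow}
\|q_i-q_{i'}\|_1\le\epsilon_i\quad\text{whenever }\dist(i,i')\le2 .
\end{equation}
Write $\ell=\ln M>1$. If $r_i<8\ell$, then $\epsilon_i\ge2$ and there is nothing to prove. Otherwise $r_{i'}\ge r_i-2\ge r_i/2$. Put $t_i(j)=\min\{1,\dist(i,j)/r_i\}$. Passing from $i$ to $i'$ changes the distance and the radius by at most $2$ each, so
\[
|t_i(j)-t_{i'}(j)|\le\frac4{\min\{r_i,r_{i'}\}}\le\frac8{r_i}.
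\]
Since $\psi_i(j)+1=M^{1-t_i(j)}$ and $8\ell/r_i\le1$, it follows that
\[
|\psi_i(j)-\psi_{i'}(j)|\le\frac{16\ell}{r_i}\big(\psi_i(j)+1\big).
\]
By~\eqref{eq:r}, the two supports together contain at most $2M$ nodes. Also $\|\psi_i\|_1\ge\psi_i(i)=M-1\ge M/2$. Summing over the supports gives $\|\psi_i-\psi_{i'}\|_1\le80\ell\|\psi_i\|_1/r_i$. Therefore
\[
\|q_i-q_{i'}\|_1\le\frac{2\|\psi_i-\psi_{i'}\|_1}{\|\psi_i\|_1}\le\frac{160\ell}{r_i}\le\epsilon_i .
\]
This proves~\eqref{eq:slow}. In particular, $\sum_jP_{ij}\le1$.

\textbf{Poincar\'e inequalities on the hubs.}
Fix $\vv\in\mathbb R^n$. Define
\[
\mathcal Q=\sum_{i,j}\frac{b_iP_{ij}}{R_i^2}\big(v_{h(j)}-v_{h(i)}\big)^2 .
\]
Interpolate the hub values by $\tilde v_i=\sum_jq_i(j)v_{h(j)}$, and let $c$ be the mean of $\tilde{\vv}$. Since $q_i(j)\le2P_{ij}$, Jensen's inequality gives
\begin{equation}\label{eq:close}
\sum_i\frac{b_i}{R_i^2}\big(\tilde v_i-v_{h(i)}\big)^2\le2\mathcal Q .
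\end{equation}
The entries of $q_i-q_{i'}$ sum to zero. So for $N_{ii'}>0$, the Cauchy-Schwarz inequality and~\eqref{eq:slow} give
\[
(\tilde v_i-\tilde v_{i'})^2\le\epsilon_i\sum_j|q_i(j)-q_{i'}(j)|\big(v_{h(j)}-v_{h(i)}\big)^2 .
\]
Insert this in~\eqref{eq:L}, and use~\eqref{eq:P} and $d_i\le b_i$:
\begin{equation}\label{eq:smooth}
\|\tilde{\vv}\|_{\Lm}^2\le\sum_{i,j}d_i\epsilon_i^2P_{ij}\big(v_{h(j)}-v_{h(i)}\big)^2\lesssim\Lambda^2\mathcal Q .
\end{equation}

Apply the inequalities~\eqref{eq:poincare} of the original design to $\tilde{\vv}$. By~\eqref{eq:smooth}, $\|\tilde{\vv}-c\|_\mu^2\lesssim A^2\mathcal Q$ and $\|\tilde{\vv}-c\|_d^2\lesssim\Gamma^2\mathcal Q$. By~\eqref{eq:close} and the second line of~\eqref{eq:b}, the same two bounds hold with $\tilde v_i$ replaced by $v_{h(i)}$. Combining them through the first line of~\eqref{eq:b}, we obtain
\begin{equation}\label{eq:hubP}
\begin{aligned}
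\sum_i\mu_i\big(v_{h(i)}-c\big)^2&\lesssim A^2\mathcal Q,\\
\sum_ib_i\big(v_{h(i)}-c\big)^2&\lesssim\Gamma^2\mathcal Q .
\end{aligned}
\end{equation}

\textbf{From hubs to links.}
The first diagonal block of~\eqref{eq:select} gives
\begin{equation}\label{eq:block1}
\mathcal Q\le\sum_{i,j}\frac{b_{ij}}{R_i^2}\big(v_{h(j)}-v_{h(i)}\big)^2 .
\end{equation}
The second block, together with the home paths, shows that the routes starting at any hub $a$ have total mass at most
\begin{equation}\label{eq:block2}
3\sum_{i:\,h(i)=a}b_i .
\end{equation}

A demand $(i,j)$ has $r_j\le2r_i+3$. By Lemma~\ref{le:backbone}, a route owned by $i$ therefore has at most
\[
8r_i+5(r_i+3)+8(2r_i+3)\le39R_i
\]
links. A route of mass $\lambda$ thus contributes at most $39\lambda$ to $\Omega$. By~\eqref{eq:b} and~\eqref{eq:block2}, $\Omega\lesssim1$.

Let $\mathcal W=\sum_{\{u,u'\}}\omega_{uu'}(v_u-v_{u'})^2$, and let $\mathcal W_\Pi$ be the part contributed by a route $\Pi$. If $\Pi$ has owner $i$ and mass $\lambda$, the Cauchy-Schwarz inequality along $\Pi$ gives
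\begin{equation}\label{eq:route}
\frac\lambda{R_i^2}\max_{u\in\Pi}\big(v_u-v_{h(i)}\big)^2\le39\,\mathcal W_\Pi .
\end{equation}
Applied to the selected demands, this and~\eqref{eq:block1} give $\mathcal Q\le39\mathcal W$. Applied to the home paths, it gives $\sum_i\mu_i(v_i-v_{h(i)})^2\le39A^2\mathcal W$, by~\eqref{eq:b}. With~\eqref{eq:hubP}, we conclude that
\begin{equation}\label{eq:final1}
\|\vv-\bar v\|_\mu^2+(\bar v-c)^2=\|\vv-c\|_\mu^2\lesssim A^2\mathcal W .
\end{equation}
So $\mathcal W$ vanishes only for constant $\vv$. The links of positive weight therefore connect all nodes, and $\HH'$ is a design. By~\eqref{eq:edge}, $\mathcal W=4\Omega\|\vv\|_{\Lm'}^2$. As $\Omega\lesssim1$, inequality~\eqref{eq:final1} proves $\sigma'\lesssim A$.

For the second constant, sum over routes, writing $i$ and $\lambda$ for the owner and mass of $\Pi$:
\begin{align*}
\Omega\|\vv-c\|_{d'}^2&\le39\sum_\Pi\lambda\max_{u\in\Pi}(v_u-c)^2\\
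&\lesssim\sum_\Pi\Big(\lambda\big(v_{h(i)}-c\big)^2+R_i^2\mathcal W_\Pi\Big)\\
&\lesssim\sum_ib_i\big(v_{h(i)}-c\big)^2+\Gamma^2\mathcal W\lesssim\Gamma^2\mathcal W .
\end{align*}
The second line uses~\eqref{eq:route}. The third uses~\eqref{eq:block2}, Lemma~\ref{le:scales} and~\eqref{eq:hubP}. Also $\Omega(\bar v-c)^2\lesssim A^2\mathcal W$ by~\eqref{eq:final1}. Hence
\[
\Omega\|\vv-\bar v\|_{d'}^2\lesssim\Gamma^2\mathcal W=4\Omega\Gamma^2\|\vv\|_{\Lm'}^2,
\]
which proves $\eta'\lesssim\Gamma$.

\textbf{Tree regime.}
There are $n-1$ links. With $c=v_o$ and $\mathcal Q=0$, the statements~\eqref{eq:hubP}--\eqref{eq:block2} hold trivially. The home path of $i$ has fewer than $R_i$ links. The rest of the argument is unchanged.

\section{Proof of Theorem~\ref{th:tight}}\label{app:tight}

Here distances are measured in $\G'$, and constants may depend on $\Delta$.

\textbf{Two distant sets.}
Take a spanning tree of $\G'$, and a node whose removal leaves components of at most $n/2$ nodes. The largest component $U$ has at least $(n-1)/\Delta\ge n/(2\Delta)$ nodes. At most $k+1$ links of $\G'$ leave $U$.

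Let $l$ be the largest integer $l\ge0$ with $2(k+1)\Delta^l\le n/(4\Delta)$, or $l=0$ if there is none. At most $n/(4\Delta)$ nodes lie at distance less than $l$ from the ends of these links. Remove those nodes from $U$ and from its complement, and trim the two remainders to equal size. This gives sets $A,A'$ with
\[
|A|=|A'|=pn,\quad p\ge\frac1{4\Delta},
\]
at distance $z:=\dist(A,A')\ge2l+1\ge c\Lambda$.

\textbf{Part (a).}
By~\eqref{eq:sets}, every design on $\G'$ has $\sigma\ge pz$. Apply Theorem~\ref{th:rate}(a).

\textbf{Part (b).}
We use the split quadratic of~\cite{arjevani,scaman}. Put $x_0=1$, and let $f_i(\x)=\frac\alpha2\|\x\|^2+\frac{\beta-\alpha}4\varphi_i(\x)$ for $\x=(x_1,x_2,\dots)\in\ell_2$, where
\[
\varphi_i(\x)=\begin{cases}
\sum_{j\ge0}(x_{2j}-x_{2j+1})^2,&i\in A,\\
\sum_{j\ge1}(x_{2j-1}-x_{2j})^2,&i\in A',\\
0,&\text{otherwise.}
\end{cases}
\]
These costs satisfy Assumption~\ref{as:cost}. The optimality conditions are
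\[
x_j+\tfrac12p(\kappa-1)(2x_j-x_{j-1}-x_{j+1})=0,\quad j\ge1 .
\]
Thus $x_j^\star=\exp(-\xi j)$, where $\xi>0$ solves $2\cosh\xi-2=2/(p(\kappa-1))$. Since $2\cosh\xi-2\ge\xi^2$, we have $\xi\le4\sqrt{\Delta/\kappa}$.

The local operations respect the coordinate pairs in $\varphi_i$. An odd coordinate can first become nonzero only in $A$, and an even one only in $A'$. For $j\ge2$, this requires the node to hold a vector with nonzero coordinate $j-1$. So coordinate $j$ cannot appear before $(j-1)z$ rounds have passed. After $t$ rounds, all coordinates beyond $1+t/z$ vanish, and
\[
\|\x-\x^\star\|\ge\exp\big(-\xi(1+t/z)\big)\|\x^\star\| .
\]
This proves (b).

\textbf{Part (c).}
Let $\vv$ be the indicator of $U$, so that $\|\vv-\bar v\|_\mu^2\ge1/(4\Delta)$. With equal weights,~\eqref{eq:edge} gives $\|\vv\|_{\Lm}^2\le(k+1)/(4(n-1))$. Hence $\sigma^2\ge cn/(k+1)$, and Theorem~\ref{th:rate}(a) applies. For the matrix $\bm W$,
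\[
\vv^\tp\bm W\vv=-\sum_{i\in U,\,j\notin U}W_{ij}\le(k+1)\lambda_{\max}(\bm W).
\]
The Rayleigh quotient of $\vv-\bar v$ gives the bound on $\lambda_2(\bm W)$.

\textbf{The full network.}
The graph $\G$ has between $n/2$ and $\Delta n/2$ links. Equal weights give $\|\vv\|_{\Lm}^2\ge\frac\lambda{2\Delta}\|\vv-\bar v\|_\mu^2$ for all $\vv$, and $d_i\le\Delta\mu_i$. So $\sigma^2\le2\Delta/\lambda$ and $\eta^2\le2\Delta^2/\lambda$. Theorem~\ref{th:rate}(c) completes the proof.

\end{document}
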